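\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Lexp}{\mathcal{L}_{\mathrm{exp}}}
\newcommand{\Lemp}{\mathcal{L}^N_{\mathrm{emp}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Prob}{Prob}

\title{Bounding the Generalization Error of Preconditioned\\ Neural Operators using One Rescaling Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators trained with a preconditioned loss can be combined with classical smoothers to solve convolution-type integral equations. The main theoretical guarantee for this training, due to Chan and Li, is a generalization error bound for two-layer ReLU networks. Its proof rests on the theory of Rademacher complexity. In this paper, we give a short, self-contained proof of that bound. We observe that the class of all bounded Lipschitz families of functions is preserved when a small piece of a family is recentered and magnified by a factor of two. The worst exponential moment $M$ of the sampling error therefore satisfies an inequality of the form $M\le c\sqrt M$, which we solve for $M$. The argument needs no symmetrization, contraction lemma, bounded differences inequality, or entropy integral. It proves the full theorem, with a smaller constant and with the spectral norm of the preconditioner in place of its Frobenius norm.
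\end{abstract}

\noindent\textbf{Key words.} Neural operator; Preconditioned loss; Generalization error; Rescaling

\section{Introduction}

Convolution-type integral equations are basic models in signal and image processing. Their discretization gives linear systems $A_n\mathbf x=\y$ that are often large and ill-conditioned. When the kernel is smooth, the eigenvectors with small eigenvalues oscillate rapidly, and neither a classical smoother nor a coarse-grid correction removes them efficiently from the error.

Hybrid solvers let a neural operator handle the components that the smoother misses \cite{Zhang}. For integral equations, Chan and Li \cite{CL} train a network $\NN_\theta\approx A_n^{-1}$ with a loss weighted by a matrix $P_n$. Their main theorem \cite[Theorem 4.2]{CL} concerns a two-layer ReLU network whose outer weights are bounded by $C_n\ge\|A_n^{-1}\|_2$. If $\theta^*$ minimizes the loss on $N$ random samples up to an error $\delta$, then with probability at least $1-\epsilon$,
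\begin{equation}\label{eq:CL}
\|\NN_{\theta^*}-A_n^{-1}\|^2_{A_n,\mu}\le\|A_nP_n^{-2}\|_2\left(\frac{108nC_n^2\|P_n\|_F^2}{\sqrt N}+9C_n^2\|P_n\|_2^2\sqrt{\frac{2\log(2/\epsilon)}{N}}+\delta\right).
\end{equation}
The notation is recalled in Section \ref{sec:prelim}. They use \eqref{eq:CL} to justify the stability condition assumed in their convergence estimate for the hybrid iteration \cite[Theorem 4.3 and Corollary 4.4]{CL}.

The proof in \cite{CL} expands the loss into products of scalar networks and estimates the Rademacher complexity of each product, using results from \cite[Chapter 26]{SB}. Other standard tools lead to bounds of the same type. Maurer's vector contraction inequality \cite{Maurer} would avoid the expansion, while keeping the Rademacher framework. One can also use only the Lipschitz dependence of the loss on the parameters. Long and Sedghi \cite{LS} do this for deep networks, following \cite{BBM}, and then invoke empirical process inequalities based on chaining \cite{Dudley,GG}. In each case, a general theorem does most of the work. The elementary alternative, a union bound over one fine net, loses a factor $\sqrt{\log N}$ and so does not give \eqref{eq:CL}.

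In this work, we keep the Lipschitz viewpoint and replace the general theorem by one application of the Cauchy--Schwarz inequality. Our contributions are the following:
\begin{enumerate}
\item We give a short proof of a uniform sampling error bound for Lipschitz families, with explicit constants and no factor $\sqrt{\log N}$. It uses nets of one fixed radius, which is $1/12$ in our application.
\item We deduce \eqref{eq:CL} for all $n$, $N$, $\delta$, and $\epsilon$. The same calculation replaces $108\|P_n\|_F^2$ by $65\|P_n\|_2^2$ and $\log(2/\epsilon)$ by $\log(1/\epsilon)$.
\end{enumerate}
Every lemma that we use is proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Linear systems and preconditioned losses}
We work in the setting of \cite{CL}. The matrix $A_n\in\R^{n\times n}$ is symmetric positive definite, and $\|\mathbf v\|_{A_n}^2:=\mathbf v^\top A_n\mathbf v$. The matrix $P_n\in\R^{n\times n}$ is invertible. As in \cite[Section 3.1]{CL}, it has an orthonormal basis of eigenvectors in $\R^n$, \textit{i.e.}, it is symmetric. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm.

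Let $\mu$ be a probability distribution on the unit ball $\mathbb B:=\{\y\in\R^n:\|\y\|_2\le1\}$. This includes distributions on the unit sphere. Let $\y_1,\dots,\y_N$ be independent samples from $\mu$. The expected and empirical losses of a network $\NN_\theta:\R^n\to\R^n$ are
\[
\Lexp(\theta):=\E_{\y\sim\mu}\|P_n(\NN_\theta(\y)-A_n^{-1}\y)\|_2^2,\qquad
\Lemp(\theta):=\frac1N\sum_{i=1}^N\|P_n(\NN_\theta(\y_i)-A_n^{-1}\y_i)\|_2^2,
\]
and its generalization error is
\[
\|\NN_\theta-A_n^{-1}\|^2_{A_n,\mu}:=\E_{\y\sim\mu}\|\NN_\theta(\y)-A_n^{-1}\y\|_{A_n}^2 .
\]

\subsection{Two-layer neural operators}
With $\relu(z)=\max\{z,0\}$ acting entrywise, the networks under consideration are
\begin{equation}\label{eq:net}
\NN_\theta(\y):=c_1\relu(W_1\y)+c_2\relu(W_2\y),\qquad c_j\in\R,\quad W_j\in\R^{n\times n}.
\end{equation}
Their parameters range over
\[
\Theta(C_n):=\bigl\{\theta=(c_1,c_2,W_1,W_2):\ |c_j|\le C_n,\ \|W_j\|_2\le1,\ j=1,2\bigr\}.
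\]

\begin{definition}
For $\delta\ge0$, we call $\theta^*\in\Theta(C_n)$ a \textbf{$\delta$-minimizer} if $\Lemp(\theta^*)\le\delta+\inf_{\theta\in\Theta(C_n)}\Lemp(\theta)$.
\end{definition}

\section{A rescaling method for Lipschitz families}\label{sec:method}

Since $\theta^*$ depends on the samples, we need to bound $\Lexp-\Lemp$ uniformly over $\Theta(C_n)$. It is easier to treat all bounded Lipschitz families at once than to treat this particular family. Fix a norm $\|\cdot\|$ on $\R^d$ and a number $L\ge1/2$.

\begin{definition}\label{def:adm}
A non-random family $f=(f_t)_{t\in T}$ of measurable functions on $\mathbb B$ is \textbf{admissible} if
\begin{enumerate}
\item $T$ is a nonempty subset of the closed unit ball of $(\R^d,\|\cdot\|)$;
\item $0\le f_t(\y)\le1$ for all $t\in T$ and $\y\in\mathbb B$;
\item $|f_t(\y)-f_{t'}(\y)|\le L\|t-t'\|$ for all $t,t'\in T$ and $\y\in\mathbb B$.
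\end{enumerate}
\end{definition}

The index set $T$ may vary from one family to another. We denote the sampling errors of a bounded function $h$ and of an admissible family $f$ by
\[
D(h):=\E_{\y\sim\mu}h(\y)-\frac1N\sum_{i=1}^Nh(\y_i),\qquad Z(f):=\sup_{t\in T}D(f_t).
\]
The map $t\mapsto D(f_t)$ is continuous. The supremum can thus be taken over a countable dense subset of $T$, so $Z(f)$ is a random variable.

\begin{lemma}\label{lem:main}
Let $f$ be admissible and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:dev}
Z(f)\le\sqrt{\frac{4d\log(1+8L)+2\log(1/\epsilon)}{N}} .
\end{equation}
\end{lemma}

We prove Lemma \ref{lem:main} in Appendix \ref{app:lemma}. The idea is as follows. Near a point $a\in T$, the difference $f_t-f_a$ is small. After doubling both this difference and the displacement $t-a$, and adding the constant $1/2$, we obtain another admissible family. So near $a$, the sampling error is that of the single function $f_a$ plus \emph{half} that of an admissible family. In an exponential moment, the factor one half becomes a square root, which can be absorbed into the left-hand side.

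\begin{remark}
Up to constants, the statement of Lemma \ref{lem:main} is known; see \cite[Lemma 2.3]{LS}. Our proof descends from the chaining method of Kolmogorov and Dudley \cite{Dudley}. Iterating its one step would give a chaining bound for exponential moments with weights $2^{-k}$, of the kind obtained by Golubev and Spokoiny \cite[Theorem 2.2]{GS}. Absorbing a worst-case constant is also a familiar device, \textit{e.g.}, when an operator norm is estimated on a net \cite[Section 4.4]{Ver} and in induction-on-scales arguments in analysis. What we add is the choice of a class for which this absorption makes the iteration unnecessary. We are not aware of an earlier proof in this form.
\end{remark}

\section{Analysis of preconditioned neural operators}

\subsection{Generalization error}
The set $\Theta(C_n)$ is the unit ball of a norm in dimension $2n^2+2$, and the normalized losses form an admissible family with $L=3$. This leads to the following estimate.

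\begin{theorem}\label{thm:main}
In the setting of Section \ref{sec:prelim}, let $\NN_\theta$ be given by \eqref{eq:net}, $C_n\ge\|A_n^{-1}\|_2$, and $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for every $\delta\ge0$ and every $\delta$-minimizer $\theta^*$,
\[
\|\NN_{\theta^*}-A_n^{-1}\|^2_{A_n,\mu}\le\|A_nP_n^{-2}\|_2\left(\frac{65nC_n^2\|P_n\|_2^2}{\sqrt N}+9C_n^2\|P_n\|_2^2\sqrt{\frac{2\log(1/\epsilon)}{N}}+\delta\right).
\]
\end{theorem}

We prove Theorem \ref{thm:main} in Appendix \ref{app:thm}. Since $\|P_n\|_2\le\|P_n\|_F$, each term is at most the corresponding term in \eqref{eq:CL}. Hence Theorem \ref{thm:main} contains \cite[Theorem 4.2]{CL}.

\begin{remark}
Symmetry of $P_n$ is used only in the inequality $\|A_n^{1/2}P_n^{-1}\|_2^2\le\|A_nP_n^{-2}\|_2$. If complex orthonormal eigenvectors are allowed, then $P_n$ is normal and $P_nP_n^{-\top}$ is orthogonal. The theorem still holds, because
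\[
\|A_n^{1/2}P_n^{-1}\|_2^2=\rho(A_nP_n^{-1}P_n^{-\top})\le\|A_nP_n^{-2}(P_nP_n^{-\top})\|_2=\|A_nP_n^{-2}\|_2,
\]
where $\rho$ is the spectral radius. Some assumption on $P_n$ is needed even for \eqref{eq:CL}. Take $A_2=I_2$, $C_2=1$, $P_2=\left(\begin{smallmatrix}0&2\\1/2&0\end{smallmatrix}\right)$, and let $\mu$ be the point mass at $(1,0)^\top$. The zero network is a $1/4$-minimizer with generalization error $1$, while the right-hand side of \eqref{eq:CL} tends to $1/4$ as $N\to\infty$.
\end{remark}

\subsection{Comparison with existing proofs}
Table \ref{tab:compare} lists the general results on which each approach depends. The first row is the proof in \cite{CL}. The next two are the standard alternatives mentioned in the introduction. They would also remove the Frobenius norm, so our contribution is the proof rather than that improvement.

\begin{table}[ht]
\centering
\begin{tabular}{|>{\raggedright\arraybackslash}p{0.27\textwidth}|>{\raggedright\arraybackslash}p{0.64\textwidth}|}
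\hline
Approach & General results needed\\ \hline
Scalar Rademacher calculus \cite{CL} & Hoeffding's lemma; bounded differences inequality; symmetrization; contraction lemma; complexity bounds for linear classes, ReLU units, squares, and products\\ \hline
Vector contraction \cite{Maurer} & Hoeffding's lemma; bounded differences inequality; symmetrization; Khintchine's inequality; vector contraction inequality; complexity bound for linear maps\\ \hline
Metric entropy \cite{LS} & Volume bound at all radii; a chaining bound; a concentration inequality for the supremum\\ \hline
This paper & Hoeffding's lemma; volume bound at one radius\\ \hline
\end{tabular}
\caption{Ingredients of the different approaches, apart from basic facts such as the Cauchy--Schwarz and Markov inequalities.}
\label{tab:compare}
\end{table}

The Rademacher approaches bound the mean of the supremum and its fluctuation by separate arguments. Here, one exponential moment gives both sampling terms of the theorem. The network is never expanded into coordinates, and the square in the loss is handled by factoring a difference of squares. The two classical facts that remain take a few lines each to prove (Appendix \ref{app:tools}). The first of them is already part of the usual proof of the bounded differences inequality.

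\section{Conclusion and future works}
We have proved the generalization error bound of Chan and Li, in a slightly stronger form, by one rescaling step. Only three properties of the network are used: it is bounded, it is Lipschitz in finitely many parameters, and it represents $A_n^{-1}$ exactly. Lemma \ref{lem:main} therefore applies to other architectures as soon as a bound and a Lipschitz constant are available. It would be useful to estimate these quantities for the Fourier neural operators used in the experiments of \cite{CL}. We have not addressed whether the factor $n$ in Theorem \ref{thm:main} is optimal.

\appendix

\section{Exponential moments and nets}\label{app:tools}
We recall two classical facts with their textbook proofs. The first is Hoeffding's lemma \cite{Hoeffding}, proved as in \cite[Lemma 2.2]{BLM}. The second is the volume bound for nets; see, \textit{e.g.}, \cite[Section 4.2]{Ver}.

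\begin{lemma}\label{lem:hoeffding}
If $h:\mathbb B\to[0,1]$ is measurable and $\lambda\in\R$, then $\E e^{\lambda D(h)}\le e^{\lambda^2/(8N)}$.
\end{lemma}
\begin{proof}
Let $X=\E h(\y_1)-h(\y_1)$ and $\psi(s)=\log\E e^{sX}$, so that $\psi(0)=\psi'(0)=0$. The number $\psi''(s)$ is the variance of $X$ under the probability measure with density $e^{sX-\psi(s)}$. It is at most $1/4$, because $X$ stays within $1/2$ of a constant. Hence $\psi(s)\le s^2/8$, and independence gives $\log\E e^{\lambda D(h)}=N\psi(\lambda/N)\le\lambda^2/(8N)$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $T$ be a subset of the unit ball of $(\R^d,\|\cdot\|)$, and let $r>0$. There is a set $S\subseteq T$ with $|S|\le(1+2/r)^d$ such that every point of $T$ is within distance $r$ of a point of $S$.
\end{lemma}
\begin{proof}
Suppose the points of $S\subseteq T$ have pairwise distances greater than $r$. The balls of radius $r/2$ around them are disjoint and lie in the ball of radius $1+r/2$ around the origin. Comparing volumes gives $|S|\le(1+2/r)^d$. A largest such $S$ has the required property, since otherwise another point could be added.
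\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:main}}\label{app:lemma}
\begin{proof}
Fix $\lambda>0$ and set
\[
M:=\sup\bigl\{\E e^{\lambda Z(f)}: f\text{ is admissible}\bigr\}.
\]
Since $|Z(f)|\le1$, we have $0<M<\infty$.

Let $f=(f_t)_{t\in T}$ be any admissible family. Apply Lemma \ref{lem:net} with $r=1/(4L)$ to get a set $S\subseteq T$ of at most $m:=(1+8L)^d$ points. For each $a\in S$, define a family $g^a$ by
\[
g^a_{2(t-a)}:=\tfrac12+2(f_t-f_a),\qquad t\in T,\quad\|t-a\|\le r .
\]
This family is admissible. Its indices have norm at most $2r\le1$. Its values lie in $[0,1]$, because $2|f_t-f_a|\le2Lr=1/2$. It is $L$-Lipschitz, because differences of values and differences of indices have both been doubled.

The functional $D$ is linear and vanishes on constants, so $D(f_t)=D(f_a)+\frac12D(g^a_{2(t-a)})$ whenever $\|t-a\|\le r$. Every $t\in T$ is within distance $r$ of some $a\in S$, and therefore
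\[
Z(f)\le\max_{a\in S}\Bigl(D(f_a)+\tfrac12Z(g^a)\Bigr).
\]
We exponentiate, bound the maximum by the sum, and apply the Cauchy--Schwarz inequality:
\[
\E e^{\lambda Z(f)}\le\sum_{a\in S}\bigl(\E e^{2\lambda D(f_a)}\bigr)^{1/2}\bigl(\E e^{\lambda Z(g^a)}\bigr)^{1/2}\le m\,e^{\lambda^2/(4N)}\sqrt M .
\]
The last step uses Lemma \ref{lem:hoeffding} and the admissibility of $g^a$. Taking the supremum over $f$ gives $M\le m\,e^{\lambda^2/(4N)}\sqrt M$, \textit{i.e.},
\[
M\le m^2e^{\lambda^2/(2N)} .
\]
For $s>0$, Markov's inequality with $\lambda=Ns$ now gives $\Prob(Z(f)>s)\le m^2e^{-Ns^2/2}$. This bound equals $\epsilon$ when $s$ is the right-hand side of \eqref{eq:dev}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
The set $\Theta(C_n)$ is the unit ball of the norm
\[
\|\theta\|:=\max\bigl\{|c_1|/C_n,\ |c_2|/C_n,\ \|W_1\|_2,\ \|W_2\|_2\bigr\}
\]
in dimension $d=2n^2+2\le4n^2$. The map $\relu$ is $1$-Lipschitz in the Euclidean norm and fixes $0$. So, for $\y\in\mathbb B$ and $\theta,\theta'\in\Theta(C_n)$,
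\begin{gather*}
\|\NN_\theta(\y)-A_n^{-1}\y\|_2\le|c_1|+|c_2|+\|A_n^{-1}\|_2\le3C_n,\\
\|\NN_\theta(\y)-\NN_{\theta'}(\y)\|_2\le\sum_{j=1}^2\bigl(|c_j-c_j'|+C_n\|W_j-W_j'\|_2\bigr)\le4C_n\|\theta-\theta'\| .
\end{gather*}
Thus $\|P_n(\NN_\theta(\y)-A_n^{-1}\y)\|_2/(3C_n\|P_n\|_2)$ lies in $[0,1]$ and is $\frac43$-Lipschitz in $\theta$. Let $f_\theta(\y)$ be its square. Since $|u^2-v^2|\le2|u-v|$ on $[0,1]$, the family $(f_\theta)_{\theta\in\Theta(C_n)}$ is admissible with $L=3$. By Lemma \ref{lem:main}, with probability at least $1-\epsilon$, every $\theta\in\Theta(C_n)$ satisfies
\begin{equation}\label{eq:gap}
\Lexp(\theta)-\Lemp(\theta)=9C_n^2\|P_n\|_2^2\,D(f_\theta)\le C_n^2\|P_n\|_2^2\left(\frac{65n}{\sqrt N}+9\sqrt{\frac{2\log(1/\epsilon)}{N}}\right).
\end{equation}
Here we used $\sqrt{u+v}\le\sqrt u+\sqrt v$ and $9\sqrt{4d\log25}\le36n\sqrt{\log25}<65n$, which holds because $\log25<1.8^2$.

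The two remaining observations are taken from \cite{CL}. First, $\relu(z)-\relu(-z)=z$. The parameter $(C_n,-C_n,A_n^{-1}/C_n,-A_n^{-1}/C_n)\in\Theta(C_n)$ therefore represents $A_n^{-1}$ exactly and has zero loss, so every $\delta$-minimizer satisfies
\begin{equation}\label{eq:opt}
\Lemp(\theta^*)\le\delta .
\end{equation}
Second, $P_n$ is symmetric and $P_n^{-1}A_nP_n^{-1}$ is similar to $A_nP_n^{-2}$, so
\[
\|A_n^{1/2}P_n^{-1}\|_2^2=\rho(P_n^{-1}A_nP_n^{-1})=\rho(A_nP_n^{-2})\le\|A_nP_n^{-2}\|_2 .
\]
Hence $\|\mathbf v\|_{A_n}^2\le\|A_nP_n^{-2}\|_2\|P_n\mathbf v\|_2^2$ for all $\mathbf v\in\R^n$, and
\begin{equation}\label{eq:norm}
\|\NN_{\theta^*}-A_n^{-1}\|^2_{A_n,\mu}\le\|A_nP_n^{-2}\|_2\,\Lexp(\theta^*).
\end{equation}
Combining \eqref{eq:norm} with \eqref{eq:gap} at $\theta=\theta^*$ and with \eqref{eq:opt} proves the theorem.
\end{proof}

\end{document}
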